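# THE GLRT FOR NORMAL MIXTURES WITH POLYNOMIAL TAILS SEPARATES ONLY AT THE ESTIMATION RATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $n$ independent normal observations with unit variance and unknown means, and a null hypothesis on their average density under which the mixing distribution has a bounded weak $p$-th moment, $0<p<\infty$. Jiang and Zhang (2016) showed that the generalized likelihood ratio test (GLRT) detects alternatives at squared Hellinger distance $n^{-p/(1+p)}$, up to a logarithmic factor. We remove the logarithm and prove that no further improvement is possible in general. Suppose the null is simple and its mixing distribution also has a density of exact order $u^{-1-p}$ in the right tail. Then the power of the exactly calibrated GLRT tends to zero at some i.i.d. alternatives whose squared distance is of order $n^{-p/(1+p)}$. A two-sided rejection region does not improve this rate. For the same nulls, the minimax rate is $n^{-2p/(1+2p)}$ if the means are i.i.d., so the GLRT loses a power of $n$. If the means are only assumed independent, the GLRT is rate optimal. For deterministic means, we construct nulls at which it again loses a power of $n$.

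*Key words and phrases:* Generalized likelihood ratio test, Hellinger distance, minimax testing, normal mixture, separation rate, weak moment.

## 1. Introduction

This paper concerns the power of the likelihood ratio test built on the generalized maximum likelihood estimator (GMLE) of Kiefer and Wolfowitz (1956). Let $X_i|\theta_i\sim N(\theta_i,1)$, $i\le n$, be independent, and let $f_n$ be the average of their marginal densities. The null hypothesis is $f_n\in\mathscr F_0$. When the null mixing distributions have a bounded weak $p$-th moment, Theorem 2 of Jiang and Zhang (2016) gives the GLRT asymptotic power one if

$$n\,d_H^2(f_n,\mathscr F_0)\gg n^{1/(1+p)}(\log n)^{(2+3p)/(2+2p)}.\tag{1.1}$$

The right side is the bound of Zhang (2009) for *estimating* $f_n$. It is minimax for estimation up to logarithms (Kim and Guntuboyina (2022)), and Han, Martínez León, and Qian (2026) gave local versions. Nonparametric testing is usually easier than estimation. Moreover, (1.1) compares the signal with the whole size of the null statistic rather than with its much smaller fluctuations. One might therefore expect that the exponent in (1.1) can be lowered.

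We show that it cannot. For a simple null with a finite weak $p$-th moment and a mixing density of order $u^{-1-p}$ in the right tail, the values of $n\,d_H^2$ needed for uniform detection have the following exact orders.

| Means | GLRT | Best test |
|---|---|---|
| i.i.d. | $n^{1/(1+p)}$ | $n^{1/(1+2p)}$ |
| independent, otherwise arbitrary | $n^{1/(1+p)}$ | $n^{1/(1+p)}$ |

For example, to check a Cauchy or horseshoe prior against all i.i.d. alternatives at Hellinger distance $\eta$, the GLRT needs of order $\eta^{-4}$ observations, whereas order $\eta^{-3}$ suffices. The cause is overfitting. Under the null, about $n^{1/(1+p)}$ observations fall where the data are sparse, and the GMLE gains likelihood from each of them. An alternative that removes these observations makes the statistic *smaller*.

Later work on this test has concentrated on its null behavior. Jiang and Zhang (2019) studied the standard normal null, and Zhang and Volgushev (2025) studied bounded parameter spaces. We know of no earlier lower bound for (1.1), nor of minimax testing rates for these mixtures.

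Related failures are known in other models. Classical multinomial tests can be biased or weak when cell probabilities are small and unequal (Haberman (1988); Balakrishnan and Wasserman (2018)), and this suggested our construction. In the Gaussian sequence model with a convex constraint, the likelihood ratio test can be suboptimal (Wei, Wainwright, and Guntuboyina (2019)) and can have vanishing power (Han, Sen, and Shen (2022)). Our optimal test combines a partition adapted to the null, as in Balakrishnan and Wasserman (2019), with a chi-square type statistic, as used for Hellinger testing by Daskalakis, Kamath, and Wright (2018). The random-sign lower bounds follow Ingster's method (Ingster and Suslina (2003)).

Section 2 describes the models. Section 3 states the results and the lemmas behind them. Section 4 concludes, and Section 5 contains the proofs.

## 2. The Model and the Test

### 2.1. Three sampling models

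Let $X_i=\theta_i+Z_i$, where $Z_i\sim N(0,1)$ and all $\theta_i$ and $Z_i$ are independent under $P_n$. This is the *inid model*. It contains the *i.i.d. model*, where we write $P_G$ if $\theta_i\sim G$, and the *deterministic model*, where the $\theta_i$ are constants.

Let $\varphi$ be the standard normal density. For a measure $G$ put $f_G(x)=\int\varphi(x-u)\,dG(u)$, and let $\mathscr F$ be the set of all $f_G$ with $G$ a probability. The average density $f_n$ belongs to $\mathscr F$. We write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Fix $0<p<\infty$ and set

$$\mathscr F_{p,B}=\big\{f_G\in\mathscr F: G(|u|>t)\le (B/t)^p\text{ for all }t>0\big\},\qquad K=n^{1/(1+p)}.$$

Thus $nK^{-p}=K$. Most of our lower bounds use the following condition on $f_0=f_{G_0}$.

**Condition (T).** The distribution $G_0$ is fixed, $f_0\in\mathscr F_{p,B}$ for some $B$, and on some half-line $[u_0,\infty)$ it has a density $g_0(u)\asymp u^{-1-p}$.

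The Student $t_p$ law satisfies (T), and so does the horseshoe law with $p=1$. Adding an atom at zero preserves the condition.

### 2.2. The GLRT and its separation radius

The GMLE $\hat f_n$ maximizes $\sum_i\log f(X_i)$ over $\mathscr F$. The GLRT rejects when

$$\Lambda_n=\sum_i\log\hat f_n(X_i)-\sup_{f\in\mathscr F_0}\sum_i\log f(X_i)$$

exceeds $q(n,\alpha)$, the smallest critical value giving level $\alpha$ in the model under discussion. We write $\Lambda^0(X)$ for this statistic when $\mathscr F_0=\{f_0\}$.

Fix $0<\alpha<\beta<1$. The *separation radius* of a test $\psi$ in a model is

$$\rho_n(\psi)=\sup\big\{n\,d_H^2(f_n,\mathscr F_0): P_n\text{ in the model},\ E_n\psi\le\beta\big\}.$$

No moment condition is placed on the alternative. Let $\rho_n^{\rm GLRT}$ be the radius of the GLRT, and let $\rho_n^*$ be the infimum over all level-$\alpha$ tests. Positive constants $c,C$ do not depend on $n$, and bounds are asserted for all large $n$.

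We use two known inequalities (Jiang and Zhang (2016), Theorem 1; Zhang (2009), Theorem 1). Let $n\varepsilon_n^2$ be the right side of (1.1). Uniformly over $f_n\in\mathscr F_{p,B}$,

$$P_n\Big\{\sum_i\log\frac{\hat f_n(X_i)}{f_n(X_i)}>Cn\varepsilon_n^2\Big\}+P_n\big\{d_H^2(\hat f_n,f_n)>C\varepsilon_n^2\big\}\le n^{-2}.\tag{2.1}$$

For $f_n=\varphi$, the same holds with $n\varepsilon_n^2=(\log n)^2$.

## 3. Power of the Generalized Likelihood Ratio Test

### 3.1. Main results

**Theorem 1.** *Assume (T) and let $\mathscr F_0=\{f_0\}$. There is a constant $A$ such that $G^{(n)}=G_0(\,\cdot\mid\theta\le AK)$ satisfies $n\,d_H^2(f_{G^{(n)}},\mathscr F_0)\asymp K$ and*

$$P_{G^{(n)}}\{\Lambda_n>q_n\}\to0$$

*for all critical values with $P_{G_0}\{\Lambda_n>q_n\}\le\alpha$.*

*The same holds for a composite $\mathscr F_0\ni f_0$, provided that $\inf_{f_G\in\mathscr F_0}G(t,\infty)\ge ct^{-p}$ for large $t$, and that $\sup_{f\in\mathscr F_0}\sum_i\log(f/f_0)(X_i)=o_P(K)$ under $P_{G_0}$.*

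These alternatives could be caught by also rejecting for small $\Lambda_n$. The next theorem shows that this does not improve the rate.

**Theorem 2.** *Assume (T) and let $\mathscr F_0=\{f_0\}$. For every positive sequence $b_n=o(K)$ there are distributions $G^{(n)}\le CG_0$ with $n\,d_H^2(f_{G^{(n)}},f_0)\ge b_n$ and*

$$\sup_x\big|P_{G^{(n)}}\{\Lambda_n\le x\}-P_{G_0}\{\Lambda_n\le x\}\big|\to0.$$

*Hence every level-$\alpha$ test that accepts on an interval of values of $\Lambda_n$ has power at most $\alpha+o(1)$ at $G^{(n)}$.*

The common ingredient is that moving observations into the sparse tail increases the statistic. Theorem 1 also needs concentration under the null.

**Lemma 1.** *Under (T) there is a constant $A$ with the following property. Let $Y=(Y_1,\dots,Y_n)$ satisfy $\Lambda^0(Y)=o_P(n)$, let $ns_n\to\infty$, and let $H_n$ be a distribution on $[AK,\infty)$. Form $X$ by replacing each $Y_i$, independently with probability $s_n$, by an independent draw from $f_{H_n}$. Then*

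$$P\{\Lambda^0(X)\ge\Lambda^0(Y)+ns_n/2\}\to1.$$

**Lemma 2.** *If $f_0\in\mathscr F_{p,B}$, then $\mathrm{Var}_{G_0}(\Lambda^0)\le Cn\varepsilon_n^2(\log n)^2=o(K^2)$.*

### 3.2. A matching upper bound

**Theorem 3.** *Let $\mathscr F_0\subset\mathscr F_{p,B}$ be nonempty, possibly depending on $n$. In the inid model, $q(n,\alpha)\le CK$. Moreover, for every $P_n$, with $\eta=d_H(f_n,\mathscr F_0)$,*

$$P_n\{\Lambda_n\le n\eta^2/96\}\le\exp(CK-n\eta^2/16).\tag{3.1}$$

*Here $C$ depends only on $p$, $B$ and $\alpha$. Consequently $\rho_n^{\rm GLRT}=O(K)$ in all three models.*

We do not use Lemma 3 of Jiang and Zhang (2016), whose proof treats the null maximum likelihood estimator as a fixed density. The term $CK$ in (3.1) pays for maximizing over a composite null. Theorems 1 and 3 give the exact rate.

**Corollary 1.** *For a simple null satisfying (T), $\rho_n^{\rm GLRT}\asymp n^{1/(1+p)}$ in both the i.i.d. and the inid model.*

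The logarithm is removed by the following bracketing bound. Write $\tau_f(t)=\int_{|x|>t}f$.

**Lemma 3.** *For $D\ge1$ there is a set $\mathscr U$ of nonnegative functions vanishing outside $[-K,K]$, with $\log|\mathscr U|\le C_p\sqrt D\,K$, such that the following holds. If $f\in\mathscr F$ and $\tau_f(t)\le Dt^{-p}$ for $0<t\le K$, then some $\bar f\in\mathscr U$ satisfies $\bar f\ge f$ on $[-K,K]$ and, for every density $g$,*

$$\int\sqrt{\bar f g}\le1+K^{-p}-d_H^2(f,g)/4.\tag{3.2}$$

### 3.3. Comparison with optimal tests

**Theorem 4.** *In the i.i.d. model with $\mathscr F_0=\{f_0\}$, $\rho_n^*\le Cn^{1/(1+2p)}$ uniformly over $f_0\in\mathscr F_{p,B}$. Under (T), $\rho_n^*\asymp n^{1/(1+2p)}$.*

The optimal test uses one partition that retains the Hellinger distance from $f_0$ to every normal mixture, up to a constant factor and a small additive error.

**Lemma 4.** *Let $f_0\in\mathscr F_{p,B}$ and $M\ge2$. There are a partition $I_0,\dots,I_N$ of $\mathbb R$ with $N\le CM$, and weights $w_k\ge\max(\int_{I_k}f_0,\,cM^{-1-p})$, such that for all $f\in\mathscr F$,*

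$$d_H^2(f,f_0)\le C\{\chi(f)+M^{-p}\},\qquad \chi(f)=\sum_k\frac1{w_k}\Big(\int_{I_k}(f-f_0)\Big)^2.$$

*The constants depend only on $p$ and $B$.*

The improvement disappears if the same test must also detect deterministic alternatives.

**Theorem 5.** *Assume (T). If $E_{G_0}\psi_n\le\alpha$, there are deterministic mean vectors with $n\,d_H^2(f_n,f_0)\ge cK$ at which $\psi_n$ has power at most $\alpha+o(1)$. Hence $\rho_n^*\asymp n^{1/(1+p)}$ in the inid model with $\mathscr F_0=\{f_0\}$.*

### 3.4. Deterministic means

The GLRT also fails when the means are deterministic under both hypotheses. Let $k=k_n$ satisfy $(\log n)^5\le k\le n/4$, and put $c_j=(k+j)L$ for $1\le j\le k$. Let $\theta(d)$ consist of $n-2k$ zeros and the $k$ pairs $c_j\pm d$.

**Theorem 6.** *There are constants $d_0,d_1,L_0>0$ such that the following holds in the deterministic model, for the null hypothesis that $\theta$ is a permutation of $\theta(d_0)$.*

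*(i) If $L=L_n\ge L_0$, the alternative $\theta(d_1)$ has $n\,d_H^2(f_n,\mathscr F_0)\asymp k$, and the power of the GLRT there tends to zero.*

*(ii) If $L=\log n$, then $\rho_n^*\asymp\sqrt k$.*

The null density is in $\mathscr F_{p,B}$ with $B^p=(2k/n)(2kL+d_0)^p$. This is bounded for $L=L_0$ and $k=\lfloor K\rfloor$, so the rate in Theorem 3 is attained in the deterministic model too. It is also bounded for $L=\log n$ and $k=\lfloor K/\log n\rfloor$. In that case $\rho_n^{\rm GLRT}\ge c(\rho_n^*)^2$.

## 4. Conclusion

Under a weak $p$-th moment condition, (1.1) can be improved by exactly its logarithmic factor. The known estimation bounds for the GMLE are the same for i.i.d. and inid means. For testing, the two models have different minimax exponents under (T), and the GLRT attains only the slower one.

Our lower bounds do not cover fixed compactly supported nulls such as $N(0,1)$. They therefore do not affect the optimality of the GLRT for the two-component sparse detection boundary. We have also not determined the minimax radius for general deterministic nulls.

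## 5. Proofs

We begin with some elementary facts. For densities $f,g$, a set $E$ and a function $h\ge0$,

$$d_H(f,g)\ge\Big|\Big(\int_Ef\Big)^{1/2}-\Big(\int_Eg\Big)^{1/2}\Big|,\qquad \tau_f\le2\tau_g+2d_H^2(f,g),\tag{5.1}$$

$$E_n\prod_ih(X_i)\le\exp\Big\{n\Big(\int hf_n-1\Big)\Big\}.\tag{5.2}$$

If $f\in\mathscr F_{p,B}$, then $\tau_f(t)\le Ct^{-p}$. Under (T), splitting the convolution at $x/2$ gives

$$f_0(x)\asymp x^{-1-p},\qquad x\ge1.\tag{5.3}$$

For a finite multiset $S$, let

$$\Psi(S)=\max_\mu\Big\{\sum_{x\in S}\log f_\mu(x)-\mu(\mathbb R)\Big\},$$

where $\mu$ ranges over finite measures. The maximizer has mass $|S|$, and its mixture $\lambda_S$ is $|S|$ times the GMLE based on $S$. Hence

$$\Lambda^0(X)=\Psi(X)+n-\sum_i\log\{nf_0(X_i)\}.\tag{5.4}$$

The first-order condition (Lindsay (1995)) is $\sum_{x\in S}\varphi(x-u)/\lambda_S(x)\le1$ for all $u$. In particular, $\varphi(0)\le\lambda_S\le|S|$ on $S$. Put $\kappa=\Psi(\{x\})=\log\varphi(0)-1$. Adding maximizers gives $\Psi(S\cup S')\ge\Psi(S)+\Psi(S')$. Using also the maximizer for $S\cup\{x\}$ as a candidate for $S$, we get

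$$\kappa\le\Psi(S\cup\{x\})-\Psi(S)\le\log\lambda_{S\cup\{x\}}(x).\tag{5.5}$$

If $|S|+|S'|\le n$ and $\mathrm{dist}(S,S')\ge\log n$, then

$$\Psi(S\cup S')=\Psi(S)+\Psi(S')+o(1).\tag{5.6}$$

Indeed, split the maximizer for $S\cup S'$ according to which set is nearer. At any data point, the other part supplies at most a fraction $ne^{-(\log n)^2/8}$ of $\lambda_{S\cup S'}$.

Finally, integrating the first-order condition against $G_0$ gives $\sum_i(f_0/\hat f_n)(X_i)\le n$. The function $y+e^{-y}-1$ is nonnegative, and is at least $y^2/(2+y)$ for $y\ge0$. So, for any data set,

$$\sum_i\frac{y_i^2}{2+y_i}\le\Lambda^0(X),\qquad y_i=\Big(\log\frac{\hat f_n(X_i)}{f_0(X_i)}\Big)_+.\tag{5.7}$$

**Proof of Lemma 1.** By (5.3), choose $A$ so that

$$nf_0(x)\le e^{-2}\varphi(0)\quad\text{for }x\ge AK/2.\tag{5.8}$$

Let $\xi_i$ indicate replacement and put $m=\sum\xi_i$. Compute $\hat f_n$ and $y_i$ from $Y$. With probability tending to one, all the new points exceed $AK/2$. The candidate density

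$$(1-m/n)\hat f_n+n^{-1}\sum_i\xi_i\varphi(\cdot-X_i)$$

then gives

$$\Lambda^0(X)\ge\Lambda^0(Y)-\sum_i\xi_iy_i+(n-m)\log(1-m/n)+2m\ge\Lambda^0(Y)-\sum_i\xi_iy_i+m.$$

By (5.7) and Jensen's inequality, $\sum y_i=o_P(n)$. Markov's inequality given $Y$ yields $\sum\xi_iy_i=o_P(ns_n)$. Since $m/(ns_n)\to1$ in probability, the lemma follows. ∎

**Proof of Lemma 2.** Let $\Delta=\Lambda^0(X_1,\dots,X_n)-\Lambda^0(X_1,\dots,X_{n-1})$. The Efron–Stein inequality bounds the variance by $nE\Delta^2$.

Put $V=\max_i\log\{1/f_0(X_i)\}$. For every $x>0$, $P\{f_0(X_1)\le t\}\le2xt+Cx^{-p}$. Optimizing in $x$ shows that $EV^4=O(\log^4n)$. Now $\Delta\le y_n$, $y_i\le V$ and $\Lambda^0\le nV$. By exchangeability, (5.7) and (2.1),

$$nE\Delta_+^2\le E\sum_iy_i^2\le E\{(2+V)\Lambda^0\}\le Cn\varepsilon_n^2\log n.$$

The candidates $\hat f_{n-1}$ and $(1-1/n)\hat f_{n-1}+\varphi(\cdot-X_n)/n$ show that

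$$\Delta\ge\log(\hat f_{n-1}/f_0)(X_n)\quad\text{and}\quad\Delta\ge-1-\log n.$$

For $z\ge0$ and $l\ge1$ we have $\min(z,l)\le3l(1-e^{-z/2})$. Hence $E\Delta_-^2\le9(1+\log n)^2Ed_H^2(\hat f_{n-1},f_0)$, and (2.1) completes the proof. ∎

**Proof of Theorem 1.** We treat the composite case, which includes the simple one. Take $A$ from Lemma 1 and put $s=G_0(AK,\infty)$, so that $ns\asymp K$. Then $d_H^2(f_{G^{(n)}},f_0)\le2s$. Applying (5.1) to $E=(2AK,\infty)$ gives $d_H^2(f_{G^{(n)}},\mathscr F_0)\ge cK^{-p}$.

Let $Y$ be a sample from $f_{G^{(n)}}$. Since $G^{(n)}\le G_0/(1-s)$, (2.1) gives

$$\Lambda^0(Y)\le O_P(n\varepsilon_n^2)-n\log(1-s)=o_P(n).$$

Apply Lemma 1 with $s_n=s$ and $H_n=G_0(\,\cdot\mid\theta>AK)$. The resulting $X$ is a sample from $f_0$. With probability tending to one,

$$\Lambda_n(Y)\le\Lambda^0(Y)\le\Lambda^0(X)-ns/2.$$

By Lemma 2 and the assumption on $\mathscr F_0$, both $\Lambda^0(X)$ and $\Lambda_n(X)$ equal $E_{G_0}\Lambda^0+o_P(K)$. Since $\alpha<1$, this forces $q_n\ge E_{G_0}\Lambda^0-o(K)$. Hence $P\{\Lambda_n(Y)>q_n\}\to0$. ∎

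**Proof of Theorem 2.** We alter the far tail of $G_0$ so that $\Lambda^0$ changes by $o_P(\sqrt K)$, and then show that such a change is invisible.

*Step 1: a path of alternatives.* Choose $A_n\to\infty$ with $A_n\le\log n$ and $KA_n^{-p}/b_n\to\infty$. Put $T=A_nK$ and $s=G_0(T,\infty)$, so that $ns\asymp KA_n^{-p}$. Write $G_0=(1-s)G_-+sH_*$, where $H_*=G_0(\,\cdot\mid\theta>T)$.

For a distribution $H$ on $(T,\infty)$, let $\gamma(H)=-\int f_H\log(nf_0)$. By (5.3) and the crude bound $|\log f_0(x)|\le C(1+x^2)$,

$$\sup_{u\ge2}E\big[\log\{nf_0(u+Z_1)\}+(1+p)\log(u/K)\big]^2\le C.\tag{5.9}$$

Also $H_*(xT,\infty)\le Cx^{-p}$, so $\gamma(H_*)\le(1+p)\log A_n+C$. We can therefore fix $D$ so large that $H_*(DT,\infty)\le1/2$, and $\gamma(H)\ge\gamma(H_*)+1$ for every $H$ on $(DT,\infty)$. Define

$$H_0=G_0(\,\cdot\mid T<\theta\le DT),\quad H_1=G_0(\,\cdot\mid\theta>4DT),\quad H_t=(1-t)H_0+tH_1.$$

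The law $H_*$ is a mixture of $H_0$ and a law on $(DT,\infty)$, and the latter has weight at least $c$. Thus

$$\gamma(H_0)\le\gamma(H_*)-c,\qquad\gamma(H_1)\ge\gamma(H_*)+1.\tag{5.10}$$

From now on $H$ is $H_*$ or some $H_t$, $0\le t\le1$, and all bounds are uniform in $H$. Put $G_H=(1-s)G_-+sH$. Then $H\le CH_*$ and $G_H\le CG_0$, and

$$\sup_x nsf_H(x)\le CA_n^{-1-p}\to0.\tag{5.11}$$

No $G_{H_t}$ charges $(DT,4DT]$. So (5.1) with $E=(2DT,3DT)$ gives $n\,d_H^2(f_{G_{H_t}},f_0)\ge cKA_n^{-p}\ge b_n$.

*Step 2: splitting the statistic.* Generate a sample from $f_{G_H}$ as $S\cup W$, where $S$ comes from $f_{G_-}$ and $W$ from $f_H$. Use the same $S$ for all $H$. Let

$$\Gamma_H=\Psi(W)-\sum_{x\in W}\log\{nf_0(x)\}.$$

With probability tending to one, all $|Z_i|\le\log n$. Only $O_P(\log n)$ observations lie within $\log n$ of $T$, and by (5.5) deleting one changes $\Psi$ by $O(\log n)$. After these deletions (5.6) applies. Therefore

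$$\Lambda^0(S\cup W)=\Xi(S)+\Gamma_H+O_P(\log^2n),\tag{5.12}$$

where $\Xi(S)=\Psi(S)+n-\sum_{x\in S}\log\{nf_0(x)\}$.

*Step 3: the variance and mean of $\Gamma_H$.* For $x\in W$ put $v_x=\log\{\lambda_W(x)/\varphi(0)\}\ge0$. Then $\Psi(W)=\kappa|W|+\sum v_x$. Let $N_j$ count the points of $W$ in $[j,j+1)$. Since $\sum_j\sup_{[j,j+1)}\lambda_W\le C|W|$, the Cauchy–Schwarz inequality gives

$$\sum_xv_x^2\le C\sum_x\lambda_W(x)^{1/2}\le C\Big(|W|\sum_jN_j^2\Big)^{1/2}\le C\sum_jN_j^2.$$

By (5.11), $E\sum v_x^2\le Cns$. The leave-one-out Efron–Stein inequality, (5.5) and (5.9) now give

$$\mathrm{Var}(\Gamma_H)\le CE\sum_{x\in W}\big[1+v_x^2+\log^2\{nf_0(x)\}\big]\le Cns\log^2A_n=o(K).\tag{5.13}$$

Fix $l>0$. Call a point of $W$ isolated if no other lies within distance $l$, and let $N'$ count the remaining points. By (5.11), $EN'=o(ns)$. By the Cauchy–Schwarz inequality, these remaining points contribute $o(ns)$ to $E\sum v_x$.

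For the isolated points, $\sup_u\sum_{\rm iso}\varphi(x-u)\le(1+\epsilon_l)\varphi(0)$, where $\epsilon_l\to0$ as $l\to\infty$. Thus

$$\sum_{\rm iso}v_x\le\sum_{\rm iso}(e^{v_x}-1)\le\epsilon_l|W|+N'.$$

Letting $n\to\infty$ and then $l\to\infty$ shows that $E\sum v_x=o(ns)$. Hence

$$E\Gamma_H=ns\{\kappa+\gamma(H)+o(1)\}.$$

The expectation $E\Gamma_{H_t}$ is a polynomial in $t$. By (5.10), it equals $E\Gamma_{H_*}$ at some $t_n\in(0,1)$. Take $G^{(n)}=G_{H_{t_n}}$. By (5.12) and (5.13), the coupled statistics under $G^{(n)}$ and $G_0$ differ by $o_P(\sqrt K)$. So there is a sequence $j_n\to\infty$ with $j_n=o(\sqrt K)$ such that they differ by at most $j_n$ with probability tending to one.

*Step 4: anticoncentration.* Apply Lemma 1 to a null sample $Y$, with $s_n=4j_n/n$ and $H_n=G_0(\,\cdot\mid\theta>AK)$. Since $f_{H_n}\le C(n/K)f_0$, the law of each $X_i$ has chi-square divergence at most $Cs_n^2n/K=o(1/n)$ from $f_0$. The laws of $X$ and $Y$ are therefore within $o(1)$ in total variation. Uniformly in $x$,

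$$P\{\Lambda^0(Y)>x-j_n\}\le P\{\Lambda^0(X)>x+j_n\}+o(1)=P\{\Lambda^0(Y)>x+j_n\}+o(1).$$

Thus $\sup_xP_{G_0}\{x-j_n<\Lambda^0\le x+j_n\}\to0$. Together with Step 3, this proves the theorem. ∎

The next two proofs share some notation. Fix an integer $r>p+1$. For $f=f_G$, put $m_f(x)=\int(1+|x-u|)^r\varphi(x-u)\,dG(u)$. Differentiation, Jensen's inequality and $G(|u|>t)\le2\tau_f(t)$ give, respectively,

$$\max_{0\le j\le r}|f^{(j)}|\le Cm_f,\qquad |f'/f|^rf\le m_f,\qquad\int_{|x|>t}m_f\le C\{\tau_f(t/2)+t^{-p}\}.\tag{5.14}$$

The *shells* of $[-M,M]$ are the intervals $\pm(R,2R]$, of scale $R$, for those $R=M/2,M/4,\dots$ that are at least one. The remaining central interval is a shell of scale one.

**Proof of Lemma 3.** We use Theorem 5.2 of Birman and Solomjak (1967): for $r\ge2$, the class $\{F:\|F\|_1+\|F^{(r)}\|_1\le1\}$ on $[0,1]$ has sup-norm $\epsilon$-entropy at most $C\epsilon^{-1/r}$.

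Map a shell $J$ of $[-K,K]$, of scale $R$, affinely onto $[0,1]$, and let $F$ be the image of $|J|f$. By (5.14), $\|F\|_1+\|F^{(r)}\|_1\le CDR^{r-p}$. Take a net of accuracy $\epsilon_R=cRK^{-1-p}$, add $\epsilon_R$ to its elements, and take positive parts. Mapping back and combining the shells gives $\mathscr U$, with

$$\log|\mathscr U|\le C\sum_R(DR^{r-p-1}K^{1+p})^{1/r}\le CD^{1/r}K.$$

For small $c$, each $f$ has an upper bracket $\bar f$ with $\int_{-K}^K(\bar f-f)\le K^{-p}$.

Let $h^2=\int(\sqrt{\bar f}-\sqrt g)^2$. Then

$$2\int\sqrt{\bar fg}\le2+K^{-p}-\tau_f(K)-h^2,\qquad d_H^2(f,g)\le2h^2+2\tau_f(K)+2K^{-p}.$$

These two bounds give (3.2). ∎

**Proof of Lemma 4.** Fix $0<\delta<1$. Divide each shell of $[-M,M]$, of scale $R$, into the fewest equal intervals of length at most $\delta(R/M)^{(1+p)/r}$. There are at most $CM/\delta$ intervals in all. Put $h=d_H(f,f_0)$. By (5.1) and (5.14),

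$$\sum_I|I|^r\int_I(m_f+m_{f_0})\le C\delta^r\sum_R(R/M)^{1+p}(R^{-p}+h^2)\le C\delta^r(M^{-p}+h^2).\tag{5.15}$$

Call $I$ good if $\sup_If_0\le2\inf_If_0$ and $\int_If_0\ge M^{-1-p}$. If the first requirement fails, then $\sup_If_0^{1/r}\le C\int_I|(f_0^{1/r})'|$. Hölder's inequality and (5.14) then give $\int_If_0\le C|I|^r\int_Im_{f_0}$. Let $I_0$ be the complement in $\mathbb R$ of the good intervals. By (5.15) with $f=f_0$, we have $\int_{I_0}f_0\le C_\delta M^{-p}$.

Split each good interval into $r$ equal cells, and call all these cells $I_1,\dots,I_N$. Set $w_k=\int_{I_k}f_0$ for $k\ge1$, and $w_0=\int_{I_0}f_0+M^{-p}$.

Let $g=f-f_0$. On a good interval $I$, let $v$ be the polynomial of degree less than $r$ with the same $r$ cell integrals as $g$. Then $g-v$ has $r$ distinct zeros, so Rolle's theorem gives $\int_I|g-v|\le|I|^r\int_I|g^{(r)}|$. By equivalence of norms on polynomials and the goodness of $I$,

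$$\int_Iv^2/f_0\le C\sum_{I_k\subset I}\Big(\int_{I_k}g\Big)^2\Big/w_k.$$

Pointwise,

$$(\sqrt f-\sqrt{f_0})^2\le\min(|g|,g^2/f_0)\le2|g-v|+4v^2/f_0.$$

The set $I_0$ contributes at most $\int_{I_0}(f+f_0)\le(\int_{I_0}g)^2/w_0+3w_0$ to $h^2$. Summing and using (5.15),

$$h^2\le C\delta^rh^2+C\chi(f)+C_\delta M^{-p}.$$

Choose $\delta$ so that $C\delta^r\le1/2$. ∎

**Proof of Theorem 3.** We use the bracketing method of Wong and Shen (1995) on $[-K,K]$ and treat the other observations separately. Write $\sum_{\rm in}$ and $\sum_{\rm out}$ for sums over $|X_i|\le K$ and $|X_i|>K$. Let $N$ be the number of outer observations.

*The critical value.* Let $f_n\in\mathscr F_0$ and $\ell(f)=\sum_i\log(f/f_n)(X_i)$, so that $\Lambda_n\le\sup_{\mathscr F}\ell$. For $D\ge1$, put

$$\mathscr B=\{f\in\mathscr F:n\,d_H^2(f,f_n)\le DK\}.$$

The constants below do not depend on $D$. By (5.1), Lemma 3 applies to $\mathscr B$ with $CD$ in place of $D$. Use (5.2) with $h=(\bar f/f_n)^{1/2}$ on $[-K,K]$ and $h=1$ elsewhere. By (3.2) and a union bound, with probability at least $1-e^{-K}$,

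$$\sum_{\rm in}\log(f/f_n)(X_i)\le C\sqrt D\,K-n\,d_H^2(f,f_n)/2\quad\text{for all }f\in\mathscr B.\tag{5.16}$$

Partition $\{|x|>K\}$ into unit intervals $J_j$, with counts $N_j$ and means $\nu_j=E_nN_j$. For $f\in\mathscr B$, put $a_j=n\sup_{J_j}f\le n\int_{J_j}(f+|f'|)$. By (5.14), $\sum a_j\le CDK$. Since $N_j\log\{a_j/(DN_j)\}\le a_j/D-N_j$,

$$\sum_{\rm out}\log(f/f_n)(X_i)\le N\log D+CK+U_1+U_2,\tag{5.17}$$

where

$$U_1=\sum_j\Big\{N_j\log\frac{N_j}{\nu_j}-N_j+\nu_j\Big\}\ge0,\qquad U_2=\sum_j\sum_{X_i\in J_j}\log\frac{\nu_j}{nf_n(X_i)}.$$

Here $E_nN\le CK$, and $E_ne^{U_2}\le1$ by (5.2).

Fix $\gamma\in(1/(1+p),1)$. Apply Jensen's inequality to the size-biased law of $N_j$, using $E_nN_j^2\le\nu_j+\nu_j^2$. Then apply Hölder's inequality over the intervals at distance of order $2^lK$ from the origin. This gives

$$E_nU_1\le\sum_j\nu_j\log(1+1/\nu_j)\le C\sum_j\nu_j^\gamma\le C\sum_{l\ge0}(2^lK)^{1-\gamma}(2^{-lp}K)^\gamma\le CK.$$

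By (5.16), (5.17) and Markov's inequality, with probability at least $1-\alpha$,

$$\ell(f)\le C_\alpha\sqrt D\,K-n\,d_H^2(f,f_n)/2\quad\text{for all }f\in\mathscr B.$$

Choose $D>4C_\alpha^2$. Then $\ell(f)<0$ whenever $n\,d_H^2(f,f_n)=DK$. Since $\ell$ is concave and $\ell(f_n)=0$, it is also negative outside $\mathscr B$. Thus $q(n,\alpha)\le C_\alpha\sqrt D\,K$.

*The power.* Now let $P_n$ be arbitrary. For $f=f_G\in\mathscr F_0$, put $\Lambda(f)=\sum_i\log(\hat f_n/f)(X_i)$, so that $\Lambda_n=\inf_{\mathscr F_0}\Lambda(f)$. The candidate $(f+f_n)/2$ gives

$$\Lambda(f)\ge\tfrac12\sum_{\rm in}\log(f_n/f)(X_i)-N\log2.\tag{5.18}$$

Next consider

$$\mu=nG+nG|_{\{|u|>K/2\}}+ne^{-K^2/8}\sum_{\rm out}\delta_{X_i}.$$

Its mass is at most $n+CK$. Moreover, $f_\mu\ge nf$ everywhere and $f_\mu\ge2nf$ at the outer observations. By (5.4),

$$\Lambda(f)\ge N\log2-CK.\tag{5.19}$$

Take a bracket $\bar f$ from Lemma 3 with $D$ constant. Let $h_{\bar f}=(\bar f/f_n)^{1/2}$ on $[-K,K]$ and $h_{\bar f}=1/16$ elsewhere. Adding five times (5.19) to (5.18) gives

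$$6\Lambda(f)+CK\ge-\sum_i\log h_{\bar f}(X_i).$$

By (3.2) and (5.1),

$$\int h_{\bar f}f_n\le1+CK^{-p}-d_H^2(f,f_n)/8\le1+CK^{-p}-\eta^2/8.$$

Now (5.2) and a union bound over the brackets in use give $P_n\{6\Lambda_n\le t\}\le\exp(t+CK-n\eta^2/8)$. Take $t=n\eta^2/16$. ∎

**Proof of Theorem 4.** *Upper bound.* Use Lemma 4 with $M=n^{2/(1+2p)}$. Let $V_i$ be the vector with coordinates $(1\{X_i\in I_k\}-\int_{I_k}f_0)/\sqrt{w_k}$, and define

$$U=\frac{M^p}{n(n-1)}\sum_{i\ne j}\langle V_i,V_j\rangle.$$

For a sample from $f$, let $\nu$ and $\Sigma$ be the mean and covariance of $V_1$. Put $z=EU=M^p|\nu|^2=M^p\chi(f)$.

The matrix $\Sigma$ is dominated by the diagonal matrix with entries $w_k^{-1}\int_{I_k}f$. The sum $S^2$ of the squares of these entries satisfies

$$S^2\le2(N+1)+2\chi(f)/\min_kw_k\le CM(1+z).$$

Since $n=M^{p+1/2}$,

$$\mathrm{Var}(U)=M^{2p}\Big\{\frac{4\nu^\top\Sigma\nu}{n}+\frac{2\,\mathrm{tr}\,\Sigma^2}{n(n-1)}\Big\}\le\frac{4zS}{\sqrt M}+\frac{4S^2}{M}\le C(1+z)^{3/2}.$$

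Reject when $U$ exceeds a large constant. By Chebyshev's inequality, the level is at most $\alpha$, and the power exceeds $\beta$ once $z$ exceeds another constant. By Lemma 4, this happens whenever $n\,d_H^2(f,f_0)\ge CnM^{-p}=Cn^{1/(1+2p)}$.

*Lower bound.* Now take $M=Dn^{2/(1+2p)}$ and $\epsilon=cM^{-1-p}$, where $c$ is such that $g_0\ge\epsilon$ on $[M,2M]$. Choose $\lfloor M/8\rfloor$ disjoint intervals of length 8 there. Let $s_j$ equal $1$ on the first half of the $j$-th interval, $-1$ on its second half, and zero elsewhere. For signs $\sigma_j$, define

$$dG_\sigma=dG_0+\epsilon\sum_j\sigma_js_j(u)\,du.$$

If $[x-1,x+1]$ lies within one of these halves, then

$$|f_{G_\sigma}(x)-f_0(x)|\ge\epsilon\{2P(|Z_1|\le1)-1\}\ge\epsilon/3.$$

Both densities are $O(\epsilon)$ there. Hence $d_H^2(f_{G_\sigma},f_0)\ge cM\epsilon\asymp M^{-p}$ for every $\sigma$.

Give $\sigma$ the uniform distribution, and let $\sigma'$ be an independent copy. Put $a_j=\epsilon^2\int s_j^2/g_0\le8\epsilon$. Even if the $\theta_i$ are observed, the chi-square divergence of the mixture from the null satisfies

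$$1+\chi^2=E\Big(1+\sum_j\sigma_j\sigma_j'a_j\Big)^n\le\exp(4n^2M\epsilon^2)\le\exp(CD^{-1-2p}).$$

For large $D$, the total variation distance is below $\beta-\alpha$. Every level-$\alpha$ test then has power at most $\beta$ at some $G_\sigma$. ∎

**Proof of Theorem 5.** Draw $\theta_1,\dots,\theta_n$ independently from $G_0$, and put $f_\theta=n^{-1}\sum_i\varphi(\cdot-\theta_i)$. With $A$ as in (5.8), let $N$ count the $\theta_i>AK$, and let $J$ be the union of the intervals $[\theta_i-1,\theta_i+1]$ around them. Then

$$n\int_Jf_\theta\ge N/2,\qquad n\int_Jf_0\le N/8.$$

By (5.1), $n\,d_H^2(f_\theta,f_0)\ge N/8$. Also $N\ge cK$ with probability tending to one.

The average of $E(\psi_n\mid\theta)$ is $E_{G_0}\psi_n\le\alpha$. So some $\theta$ with $N\ge cK$ has $E(\psi_n\mid\theta)\le\alpha+o(1)$, uniformly in $\psi_n$. Theorem 3 supplies the upper bound on $\rho_n^*$. ∎

**Proof of Theorem 6.** *A single pair.* Let $\phi_d(y)=\varphi(y-d)+\varphi(y+d)$. Under $E_d$, let $Y=(Y_1,Y_2)$ have independent $N(-d,1)$ and $N(d,1)$ coordinates. Define

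$$m(d,d')=E_d\Big\{\Psi(Y)+2-\sum_{i=1}^2\log\phi_{d'}(Y_i)\Big\},\qquad b(d)=m(d,d).$$

Convexity of the Kullback–Leibler divergence gives $m(d,d')\le b(d)+(d-d')^2$.

Almost surely, $2\kappa\le\Psi(Y)<2\kappa+\log4$. It follows that $b$ is continuous, $b(0)<1$, and $\liminf_{d\to\infty}b(d)\ge1$. Thus $b$ is not constant on $(0,\infty)$. So it cannot satisfy $|b(d)-b(d')|\le(d-d')^2$ for all $d,d'>0$. Hence there are $d_0,d_1>0$ with

$$m(d_1,d_0)<m(d_0,d_0).\tag{5.20}$$

*Part (i).* With probability tending to one, all $|Z_i|\le2\sqrt{\log n}$. Under either $\theta(d_0)$ or $\theta(d_1)$, (5.4) and (5.6) then give $\Lambda_n=\Lambda'+\Lambda''+o(1)$. Here $\Lambda'$ is the GLRT statistic against $\varphi$ for the $n-2k$ observations with mean zero, so $\Lambda'=O_P(\log^2n)$. With $W$ the set of the other observations,

$$\Lambda''=\Psi(W)+2k-\sum_{x\in W}\log\sum_j\phi_{d_0}(x-c_j).$$

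Let $Y^{(j)}$ be the $j$-th observed pair minus $c_j$, and put $\phi^L(y)=\sum_{l\in\mathbb Z}\phi_{d_0}(y+lL)$. Superadditivity of $\Psi$ gives

$$\Lambda''\ge\sum_j\Big\{\Psi(Y^{(j)})+2-\sum_i\log\phi^L(Y_i^{(j)})\Big\}.\tag{5.21}$$

For an upper bound, let $F$ be the logistic distribution function and $\omega_L(u)=F(u+L/2)-F(u-L/2)$. Define $\Psi_L$ like $\Psi$, with $\int\omega_L\,d\mu$ in place of $\mu(\mathbb R)$ and a supremum in place of the maximum. Since $\sum_j\omega_L(u-c_j)\le1$,

$$\Lambda''\le\sum_j\Big\{\Psi_L(Y^{(j)})+2-\sum_i\log\phi_{d_0}(Y_i^{(j)})\Big\}.\tag{5.22}$$

Equivalently, $\Psi_L$ is $\Psi$ with the kernel $\varphi(y-u)/\omega_L(u)$. For $L\ge1$, this kernel lies between $\varphi(y-u)$ and $Ce^{|y|}$. For each $y$, it converges to $\varphi(y-u)$ uniformly in $u$ as $L\to\infty$. Also $\phi_{d_0}\le\phi^L\le C$ and $\phi^L\to\phi_{d_0}$.

The summands in each of (5.21) and (5.22) are therefore i.i.d. with variances bounded uniformly in $L\ge1$. By dominated convergence, as $L\to\infty$, the mean in (5.21) under $\theta(d_0)$ tends to $m(d_0,d_0)$. The mean in (5.22) under $\theta(d_1)$ tends to $m(d_1,d_0)$. For large $L_0$, (5.20) and Chebyshev's inequality show that the power tends to zero.

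For large $L_0$ and $n$, each window $[c_j-1,c_j+1]$ contributes at least $\frac12\int_{-1}^1(\sqrt{\phi_{d_1}}-\sqrt{\phi_{d_0}})^2>0$ to $n\,d_H^2$. Also $n\,d_H^2\le4k$. This proves (i).

*Part (ii), upper bound.* First reject unless exactly two observations lie within $L/4$ of each $c_j$ and all the others lie within $L/4$ of zero. With probability tending to one, all $|Z_i|\le L/8$. On that event the null passes this check. An alternative can pass only if its means are grouped in the same way with radius $3L/8$, and then the observed groups are the true ones. It suffices to treat such $\theta$, using the true groups.

Let $f'$ be the average density of the group at zero. Let $s_j$ and $t_j$ be the sum and difference of the two means of group $j$, after subtracting $c_j$ from each. Put

$$e_j=s_j^2+(t_j^2-4d_0^2)^2,\qquad e=\sum_je_j.$$

Since $d_0>0$, the sorted pair of means is within squared distance $Ce_j$ of its null value. Subadditivity of the squared Hellinger distance gives

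$$n\,d_H^2(f_n,\mathscr F_0)\le(n-2k)\,d_H^2(f',\varphi)+Ce.\tag{5.23}$$

Hermite polynomials give an unbiased estimator $Q_j$ of $e_j$ that is symmetric in the observed pair. Its variance is at most $C(1+s_j^2+t_j^6)\le C(1+e_j^{3/2})$. Thus $Q=\sum Q_j$ has mean $e$ and variance at most $C(k+e^{3/2})$.

Let $\Lambda'$ be the GLRT statistic against $\varphi$ for the group at zero. Reject also if $\Lambda'>\sqrt k$ or $Q>C_\alpha\sqrt k$. By (2.1) and Chebyshev's inequality, the level is at most $\alpha$ for large $C_\alpha$. If $e\ge C\sqrt k$ with $C$ large, the power exceeds $\beta$. If $(n-2k)d_H^2(f',\varphi)\ge4\sqrt k$, then (5.2) for this group, with $h=(\varphi/f')^{1/2}$, gives $P\{\Lambda'\le\sqrt k\}\to0$. By (5.23), $\rho_n^*\le C\sqrt k$.

*Part (ii), lower bound.* Shift both means of the $j$-th null pair by $\sigma_j\delta$, with independent uniform signs and $\delta=\epsilon k^{-1/4}$. Then

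$$1+\chi^2=\cosh(2\delta^2)^k\le e^{2\epsilon^4}.$$

For small $\epsilon$, every level-$\alpha$ test thus has power at most $\beta$ at one of these vectors. Each window $[c_j-1,c_j+1]$ contributes at least $c\delta^2$ to $n\,d_H^2$, because $\phi_{d_0}$ is not constant on $[-1,1]$ and the other groups contribute less than any power of $1/n$ there. Hence $\rho_n^*\ge ck\delta^2\asymp\sqrt k$. ∎
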